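# Identifiability of the Disease Progression Score: Counting Criteria and Results for Arbitrary Visit Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal cohorts follow each subject through a small part of a long disease, and many measurements are missing. The disease progression score model of Jedynak et al. (2012) joins these fragments using an affine time change for each subject and a four-parameter sigmoid for each biomarker. Its published identifiability theorem requires every biomarker to be measured four times on some subject, and it omits a linking condition without which it is false. We attach an integer, the excess, to each set of biomarkers. For every pattern of missing data and every fixed visit schedule, almost every parameter is locally identifiable if and only if no excess is negative. If, in addition, every nonempty set has positive excess, almost every parameter is globally identifiable. When all biomarkers are measured at every visit and each subject has at least two visits, we give a necessary and sufficient condition for global identifiability almost everywhere. We also correct and extend the published theorem at individual parameter values. For general patterns having a nonempty set of zero excess, the global question is settled only in part.

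**Keywords:** disease progression score; identifiability; missing data; sigmoid; rigidity

## 1. Introduction

Neurodegenerative diseases develop over decades, whereas a study typically observes a participant for a few years. The course of a biomarker must therefore be assembled from short records of different people, whose positions in the disease are themselves unknown. The records are also uneven, since imaging and lumbar puncture are performed less often than cognitive tests. Before a fitted timeline is interpreted, one should know whether the available measurements could determine it even without noise.

We study this question for the disease progression score (DPS) of Jedynak et al. (2012). Our main result is a count that characterizes local identifiability at almost every parameter. When the count is strict for every nonempty set of biomarkers, it also gives global identifiability at almost every parameter. The visit ages are arbitrary fixed numbers, so equally spaced protocols are covered.

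Section 2 recalls the model and the published theorem. The count is defined in section 3, and the results are described in section 4. Section 5 compares them with earlier work. Formal statements and proofs are in the appendix.

## 2. The disease progression score

Subject $i\in\{1,\dots,I\}$ is seen at distinct ages $t_{ij}$ and has score $s_i(t)=\alpha_it+\beta_i$. Biomarker $k\in\{1,\dots,K\}$ follows the sigmoid

$$f_k(s)=a_k\big(1+e^{-b_k(s-c_k)}\big)^{-1}+d_k. \tag{1}$$

The observations are

$$y_{ijk}=f_k(s_i(t_{ij}))+\sigma_k\varepsilon_{ijk},\qquad (i,j,k)\in E, \tag{2}$$

where the errors have a fixed joint law with zero means and unit variances. The set $E$ and the ages form the *design*.

Each biomarker is measured at least once, so the variances determine the $\sigma_k$, which we omit from now on. Two parameters then give the same distribution exactly when they give the same means.

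An affine change of the score can be absorbed by the sigmoids. As in the original model, we remove this freedom by using the parameter set

$$\varrho=\Big\{\rho=(a,b,c,d,\alpha,\beta):\ \tfrac1I\textstyle\sum_i\alpha_i=\alpha_0,\ \tfrac1I\sum_i\beta_i=\beta_0,\ a_k\ne0,\ b_k>0\Big\},$$

with $\alpha_0\neq0$. Its dimension is $N=2I+4K-2$.

Theorem 1 of Jedynak et al. (2012) asserts identifiability under two conditions:

1. Every biomarker is measured at four ages on some subject with $\alpha_i\ne0$.
2. Every subject has some biomarker measured at two ages.

These conditions are not sufficient. Take $I=K=2$, and measure only biomarker $i$ on subject $i$, at four ages. Adding a constant to $\beta_1,c_1$ and subtracting it from $\beta_2,c_2$ preserves all means and the normalization. The published proof averages over all subjects an identity obtained for only one. We shall see that condition 1 is not necessary either.

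## 3. Method

### 3.1. Notions of identifiability

A *partner* of $\rho$ is any $\tilde\rho\in\varrho$ with the same means. We call $\rho$ *identifiable* if it is its only partner, and *locally identifiable* if it is its only partner in some neighborhood. "Almost every" refers to Lebesgue measure on $\varrho$, with the design fixed. Partners are never assumed to be generic.

### 3.2. The excess of a set of biomarkers

For a set $A$ of biomarkers, let $E_A$ be the set of their measurements. Consider the linear system

$$\xi_i(t_{ij})=\zeta_k(s_i(t_{ij})),\qquad (i,j,k)\in E\setminus E_A. \tag{3}$$

The unknowns are an affine function $\xi_i$ for every subject and an affine function $\zeta_k$ for every $k\notin A$. Let $\nu_\rho(A)$ be the dimension of the solution space. Its minimum over $\rho$, denoted $\nu(A)$, is attained almost everywhere. Two dimensions always come from a common affine change of the score.

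The *excess* of $A$ is

$$\delta(A)=|E_A|-4|A|-\big(\nu(A)-2\big). \tag{4}$$

Thus the measurements of $A$ must account for four parameters per biomarker, and also for the freedom of alignment left by the other biomarkers. The empty set is allowed, and $\delta(\emptyset)\ge0$ means $\nu(\emptyset)=2$.

### 3.3. Computing the excess

System (3) involves no sigmoids. In two cases its rank is purely combinatorial.

First, suppose that every biomarker measured on a subject is measured on that subject at least twice. Form the graph whose vertices are the subjects and the biomarkers outside $A$, joining each subject to the biomarkers measured on it. Let $\operatorname{comp}(A)$ be its number of components. When all $\alpha_i\neq0$, each edge forces $\xi_i=\zeta_k\circ s_i$. Hence, for every schedule,

$$\delta(A)=|E_A|-4|A|-2\big(\operatorname{comp}(A)-1\big). \tag{5}$$

Second, let $E$ be arbitrary. Call the subjects and the biomarkers outside $A$ *faces*. Make each visit incident to its subject and to the faces measured at it. Giving each visit an unknown height turns (3) into the lifting system of Whiteley (1989), with one equation per incidence.

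Whiteley's picture theorem states that, for generic scores, a set of these equations is independent exactly when each nonempty subset $X$ satisfies

$$|X|\le\#\{\text{visits met by }X\}+2\,\#\{\text{faces met by }X\}-2 .$$

For almost every schedule, $\nu(A)$ is therefore the number of visits, plus twice the number of faces, minus the largest size of such a set.

### 3.4. Anchored biomarkers

We call biomarker $k$ *anchored* at $\rho$ if this follows from finitely many uses of the rules below.

1. It is measured at four visits of a subject with $\alpha_i\ne0$.
2. It is measured together with a biomarker $l$, with $b_l\ne b_k$, at six visits having distinct scores.
3. It is measured together with an anchored biomarker at four visits having distinct scores.

In rules 2 and 3, the visits may belong to different subjects.

## 4. Results

### 4.1. Arbitrary designs

Theorem 1 gives the following for every design.

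1. Almost every parameter is locally identifiable if and only if $\delta(A)\ge0$ for all $A$.
2. If, moreover, $\delta(A)>0$ for all nonempty $A$, almost every parameter is identifiable. Sets of zero excess are also allowed when all their members are anchored almost everywhere.

For example, take five biomarkers and ten subjects. Assign a different pair of biomarkers to each subject, and measure that pair at two visits. No biomarker is anchored. However, (5) gives $\delta(A)=|A|(5-|A|)$ for $|A|\le4$, and $\delta(A)=2$ for $|A|=5$. These 40 measurements therefore determine almost every value of the 38 parameters, whatever the ages.

With two visits per subject, some exceptional set is unavoidable. If all sigmoids coincide, a small change of their common lower asymptote can be absorbed by the other parameters.

### 4.2. Individual parameter values

Suppose every biomarker is anchored at $\rho$. Theorem 2 shows that $\rho$ is identifiable exactly when $\nu_\rho(\emptyset)=2$. Rule 1 is the first published condition, so this supplies the missing hypothesis in its exact form.

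Rules 2 and 3 remove the need for four visits. For $I\ge3$ and $K\ge2$, give each subject two visits, and measure at both visits:

- biomarker 1 on every subject;
- biomarker 2 on subjects 1, 2 and 3;
- every other biomarker on subjects 1 and 2.

Then $\rho$ is identifiable whenever $b_1\ne b_2$ and the six scores of the first three subjects are distinct. This design has exactly $N$ measurements, the fewest compatible with identifiability almost everywhere.

### 4.3. Complete visits

Suppose all biomarkers are measured at every visit and each subject has at least two visits. Let $n$ be the total number of visits. By Theorem 3, almost every parameter is identifiable exactly in the following cases:

1. $K(n-4)>2(I-1)$.
2. $K(n-4)=2(I-1)$, and every subject with exactly three visits has them equally spaced.

Thus, at zero excess, no criterion depending only on the pattern $E$ can decide global identifiability for all schedules.

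## 5. Discussion

The closest result is that of Jedynak et al. (2012), and we know of no later identifiability criterion for their fixed-effects model. They count zeros of an exponential sum to show that a Jacobian is nonsingular. Lemma 1 below applies the same classical device to the comparison of two sigmoids, which gives global conclusions.

Kneip and Gasser (1988) discuss identifiability in self-modeling regression, and prove consistency as the numbers of curves and of points per curve grow. Chiang et al. (2024) identify a progression model with random subject effects from its population distribution. Ding et al. (2026) prove conditional identifiability of a stage-dependent factor model. These results concern other models and do not cover a fixed finite design in (2).

For analytic models with $r$ parameters, Sontag (2002) shows that $2r+1$ generic experiments separate all distinguishable parameters. Grohs and Trödler (2026) study finite-sample identifiability of tanh networks. In our setting the experiments are prescribed, several measurements share an age, and each involves only six parameters.

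The passage from local to global uniqueness borrows an idea from rigidity theory: equivalent generic configurations share their stresses, that is, the left null vectors of the Jacobian. See Connelly (2005), and Cruickshank et al. (2023) for polynomial measurements. Since (2) is transcendental, we combine this idea with the differential method of Ax (1971), as presented by Rosenlicht (1976). Equally spaced visits create multiplicative relations among the exponentials, and these require a separate argument.

## 6. Conclusion

For every DPS design, the excess decides local identifiability almost everywhere. When local identifiability holds, positive excess on all nonempty sets gives global identifiability almost everywhere. For complete visits, the global classification is exact. It remains open for general designs in which an unanchored biomarker belongs to a set of zero excess. All these results concern uniqueness, and do not bound the error of an estimator.

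## Appendix A. Proofs of Identifiability

### Theorem 1

*Fix any design.*

*(a) If $\delta(A)<0$ for some $A$, almost every $\rho$ lies on a curve of partners.*

*(b) If $\delta(A)\ge0$ for all $A$, almost every $\rho$ is locally identifiable.*

*(c) Suppose that $\delta(A)\ge0$ for all $A$, and that every biomarker belonging to a set of zero excess is anchored almost everywhere. Then almost every $\rho$ is identifiable. In particular, this holds if $\delta(\emptyset)=0$ and $\delta(A)>0$ for all nonempty $A$.*

### Theorem 2

*If every biomarker is anchored at $\rho$, then $\rho$ is identifiable if and only if $\nu_\rho(\emptyset)=2$.*

### Theorem 3

*Suppose all biomarkers are measured at each of $n$ visits, and each subject has at least two visits. Almost every $\rho$ is identifiable if and only if either $K(n-4)>2(I-1)$, or equality holds and every subject with exactly three visits has them equally spaced.*

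The proofs rely on five lemmas, which are given afterwards. We first fix notation.

For $e=(i,j,k)\in E$, put $t_e=t_{ij}$, $s_e=s_i(t_e)$, $u_e=b_k(s_e-c_k)$ and $x_e=\exp u_e$. Write $E_k=E_{\{k\}}$. The asymptotes of $f_k$ are $L_k=d_k$ and $U_k=d_k+a_k$. We drop the index $k$ when it is fixed. Products and quotients of vectors are entrywise, and $m\cdot x=\sum_e m_ex_e$.

A *block* is the set of measurements of one biomarker on one subject. A biomarker is *short* if all its blocks have at most three elements.

The mean $\mu_e$ satisfies $x_e=(\mu_e-L)/(U-\mu_e)$. With $g_e=(\mu_e-L)(U-\mu_e)/a$, the sum and product rules give

$$\begin{aligned}
\frac{\mathrm d\mu_e}{g_e}&=\frac{\mathrm dx_e}{x_e}+(1+x_e^{-1})\frac{\mathrm dL}{a}+(1+x_e)\frac{\mathrm dU}{a},\\
\mathrm du_e&=b\,(t_e\,\mathrm d\alpha_i+\mathrm d\beta_i)+(s_e-c)\,\mathrm db-b\,\mathrm dc .
\end{aligned}\tag{A.1}$$

Dropping the two normalizations in $\varrho$ does not change the column space of the Jacobian of $\mu$. Hence $\lambda$ is a left null vector of this Jacobian exactly when $\omega_e=b_kg_e\lambda_e$ satisfies, for all $i$ and $k$,

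$$\sum_{e\text{ of subject }i}\omega_e\,(1,t_e)=0,\qquad \sum_{e\in E_k}\omega_e\,(1,s_e,x_e,x_e^{-1})=0. \tag{A.2}$$

Given a partner $\tilde\rho$, let $\psi_k=\tilde f_k^{-1}\circ f_k$. Its domain is an open interval, and $\psi_k(s_e)=\tilde s_e$ for $e\in E_k$. Substituting $\mu=(L+Ux)/(1+x)$, where $x=e^{b(s-c)}$, gives

$$\frac1{\psi_k'}=\frac{\tilde b}{b}\,\kappa,\qquad \kappa=\frac{\tilde g}{g}=\frac{a(\mu-\tilde L)(\tilde U-\mu)}{\tilde a(\mu-L)(U-\mu)}=px+w+qx^{-1}. \tag{A.3}$$

Here $w$ does not depend on $x$, and

$$p=\frac{(U-\tilde L)(\tilde U-U)}{a\tilde a},\qquad q=\frac{(L-\tilde L)(\tilde U-L)}{a\tilde a}.$$

Thus three conditions are equivalent: $\psi_k$ is affine; $p=q=0$; and $\{L,U\}=\{\tilde L,\tilde U\}$.

### Proof of Theorem 1

Parts (a) and (b) follow from Lemma 3 and the constant rank theorem.

For (c), Lemma 1(d) reduces the claim to showing that, for almost every $\rho$, every partner has all $\psi_k$ affine. Lemma 1(a,b) shows this for anchored biomarkers. Any remaining biomarker $k$ is short and belongs to no set of zero excess. Fix such a $k$, and call a partner *bad* if $\psi_k$ is not affine.

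The set $Z$ where the Jacobian has rank below $N$ is null. Hence $\mu(Z)$ has zero $N$-dimensional Hausdorff measure. Cover $\varrho\setminus Z$ by countably many balls on which $\mu$ is a bi-Lipschitz analytic embedding. In each ball the preimage of $\mu(Z)$ is null. So almost every $\rho$ has all its partners outside $Z$.

Suppose the parameters having a bad partner do not form a null set. Then there are two balls $O,\tilde O$ such that

$$X=\{\rho\in O:\rho\text{ has a bad partner in }\tilde O\}$$

is not null. Choose $\rho_0\in X$ all of whose neighborhoods meet $X$ in a non-null set.

Near $\mu(\rho_0)$, the manifold $\mu(\tilde O)$ is defined by analytic equations. Composed with $\mu$, these equations hold on a non-null set, and hence identically near $\rho_0$. Therefore $(\mu|_{\tilde O})^{-1}\circ\mu$ is an analytic local diffeomorphism sending each parameter to a partner. By Lemmas 3 and 5, none of these partners is bad. This contradicts $\rho_0\in X$. ∎

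### Proof of Theorem 2

By Lemma 1(a,b), every partner has all $\psi_k$ affine. If $\nu_\rho(\emptyset)=2$, Lemma 1(d) gives identifiability.

Otherwise, (3) with $A=\emptyset$ has a nonzero solution satisfying the two linear conditions $\sum_i\xi_i\equiv0$. For small $\epsilon\neq0$, the functions

$$\tilde s_i=s_i+\epsilon\xi_i,\qquad \tilde f_k=f_k\circ(\mathrm{id}+\epsilon\zeta_k)^{-1}$$

define a partner different from $\rho$. ∎

### Proof of Theorem 3

By (5), a proper subset $A$ has excess $|A|(n-4)$, and the full set has excess $K(n-4)-2(I-1)$. Theorem 1 settles both strict inequalities.

Since $n\ge2I$, equality leaves five possibilities:

- $I=1$, with four visits;
- $K=1$, with visit counts $(4,2,\dots,2)$;
- $K=2$, with counts $(2,2,2)$;
- $K=1$, with counts $(3,3,2,\dots,2)$;
- $K=2$, with counts $(3,2)$.

In the first three, all biomarkers are anchored almost everywhere, and Theorem 1(c) applies. We treat the last two.

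*Equal spacing.* If $K=1$ and $\psi_1$ is not affine, Lemma 1(c) places its unique inflection at both middle scores. For almost every $\rho$ these scores differ.

If $K=2$, Lemma 1(c) shows that both graphs are symmetric about their common point at the middle visit. This is also true of an affine graph. The graphs meet at five visits, and reflecting a visit of the second subject gives a sixth common point for almost every $\rho$. Lemma 1(b) then makes both maps affine. In both cases Lemma 1(d) concludes.

*Unequal spacing.* We construct an open set of nonidentifiable parameters. We take all $\alpha_i$ with the sign of $\alpha_0$ and ignore the normalization, which an increasing affine change restores.

Let $s_1<s_2<s_3$ be the unequally spaced scores of one subject. Write $\mathbb E_1,\mathbb E_2$ for averages over $[s_1,s_2]$ and $[s_2,s_3]$. For $b>0$, consider

$$(\mathbb E_1-\mathbb E_2)\,\frac{\cosh b(s-z)}{1+\epsilon\cosh b(s-z)}=0. \tag{A.4}$$

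At $\epsilon=0$, the left side is $C_1e^{bz}-C_2e^{-bz}$ with $C_1,C_2>0$. Its unique zero is simple, and so continues to an analytic solution $z(\epsilon,b)$ for small $\epsilon$. By (A.4), there is a function $\Psi_\epsilon$ fixing $s_1,s_2,s_3$ with

$$\Psi_\epsilon'(s)=\frac{C(\epsilon)}{1+\epsilon\cosh b(s-z(\epsilon,b))},\qquad C(0)=1 .$$

In (A.3), the map $(\tilde L,\tilde U)\mapsto(p/w,q/w)$ is a local diffeomorphism at $(L,U)$, where its value is $0$. Changing $\tilde b,\tilde c$ composes $\psi$ with an arbitrary increasing affine map. So, given a sigmoid $f$ with slope parameter $b$, we have $\Psi_\epsilon=\tilde f^{-1}\circ f$ for some sigmoid $\tilde f$ whenever $\epsilon$ is small. Its asymptotes differ from those of $f$ when $\epsilon\ne0$.

Neither $\epsilon\mapsto z(\epsilon,b)$ nor $b\mapsto z(0,b)$ is constant. Otherwise, expanding (A.4) would show that all moments of $\cosh b(s-z)$, or of $(s-z)^2$, agree on the two intervals. Then $|s-z|$ would have the same law on both. Equality of the maxima gives $z=(s_1+s_3)/2$, and equality of the minima then gives $z=s_2$. This contradicts unequal spacing.

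For $K=1$, choose small $\epsilon_1,\epsilon_2>0$ with $z(\epsilon_1,b)<z(\epsilon_2,b)$. Place the scores of the other three-visit subject strictly between these two values. There $\Psi_{\epsilon_1}$ is strictly concave and $\Psi_{\epsilon_2}$ is strictly convex. For some intermediate $\epsilon$, the second divided difference of $\Psi_\epsilon$ on these scores vanishes. Two-visit subjects impose no condition, so we obtain a different partner. The construction persists under small changes of $\rho$.

For $K=2$, choose $b_1>b_2$ so that the numbers $z_k=z(0,b_k)$ differ. Expand

$$\Psi_{k,\epsilon}(s)=s+\epsilon h_k(s)+\epsilon^2\ell_k(s)+O(\epsilon^3).$$

Integrating the expansion of the derivative gives, as $s\to\pm\infty$,

$$h_k(s)\sim\mp\frac{e^{b_k|s-z_k|}}{2b_k},\qquad \frac{\ell_k(s)}{h_k(s)^2}\to\pm\frac{b_k}2 .$$

For each fixed large $|s|$, the equation $\Psi_{2,\epsilon'}(s)=\Psi_{1,\epsilon}(s)$ has the analytic solution

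$$\epsilon'(\epsilon,s)=\epsilon\, r(s)\big(1+\epsilon G(s)+O(\epsilon^2)\big),\qquad r=\frac{h_1}{h_2},\quad G=h_1\Big(\frac{\ell_1}{h_1^2}-\frac{\ell_2}{h_2^2}\Big).$$

At both ends, $r\to+\infty$ and $G\sim-(b_1-b_2)|h_1|/2$. Take sequences $s_4\to-\infty$ and $s_5\to+\infty$ with $r(s_4)=r(s_5)$. If $G(s_4)=G(s_5)$ throughout, then $|h_k(s_5)/h_k(s_4)|\to1$ for both $k$. This means $s_4+s_5\to2z_k$ for both $k$, which is impossible.

We can therefore give the second subject scores with $r(s_4)=r(s_5)>0$ and $G(s_4)\ne G(s_5)$. The function

$$\epsilon\mapsto\big(\epsilon'(\epsilon,s_4)-\epsilon'(\epsilon,s_5)\big)/\epsilon$$

then has a simple zero at $0$. This zero persists for nearby $\rho$. It is nonzero wherever $r(s_4)\ne r(s_5)$, which is a nonempty open set because $r$ is analytic and nonconstant. On this set $\Psi_{1,\epsilon}$ and $\Psi_{2,\epsilon'}$ agree at all five visits and define a different partner. ∎

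### Lemma 1

*Let $\tilde\rho$ be a partner of $\rho$.*

*(a) If $\psi_k$ agrees with an affine function at four points, it is affine.*

*(b) If $b_k\ne b_l$ and $\psi_k=\psi_l$ at six points, both are affine.*

*(c) If $\psi_k$ is not affine but agrees with an affine function at three points, then $pq>0$. Its graph has a unique inflection and is symmetric about it. If the three points are equally spaced, the inflection is at the middle one.*

*(d) If all $\psi_k$ are affine and $\nu_\rho(\emptyset)=2$, then $\tilde\rho=\rho$.*

### Proof of Lemma 1

By Rolle's theorem and induction, a nonzero combination of $r$ distinct real exponentials has at most $r-1$ real zeros.

(a) The derivative $\psi_k'$ takes one value at three points. So does $px+w+q/x$, and therefore $p=q=0$.

(b) The function $1/\psi_k'-1/\psi_l'$ has five zeros. It is a combination of $1,e^{\pm b_ks},e^{\pm b_ls}$, so all its coefficients vanish.

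(c) Rolle's theorem gives a point $z$ with $\psi_k''(z)=0$. There $px=q/x$, so $pq>0$ and

$$1/\psi_k'=w_1+w_2\cosh b(s-z),\qquad w_2\ne0.$$

This function vanishes at any finite endpoint of the domain and nowhere inside it. Hence the domain is symmetric about $z$, and $\psi_k'$ is a strictly monotone function of $|s-z|$. For equally spaced points $s_0-h,s_0,s_0+h$, we have

$$\int_0^h\big(\psi_k'(s_0+t)-\psi_k'(s_0-t)\big)\,\mathrm dt=0 .$$

The integrand has a constant nonzero sign unless $s_0=z$.

(d) The functions $(\tilde s_i,\psi_k)$ solve (3) with $A=\emptyset$. So $\tilde s_i=\gamma\circ s_i$ and $\psi_k=\gamma$ for a single affine map $\gamma$. The normalization forces $\gamma=\mathrm{id}$. Thus $\tilde f_k=f_k$, and a sigmoid with $b_k>0$ determines its parameters. ∎

### Lemma 2

*The following holds for almost every $(\alpha,\beta)$. If $k$ is short and $m,\hat m\in\mathbb R^{E_k}$ are independent vectors with zero sums, then*

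$$(m\cdot x)(\hat m\cdot x^{-1})-(\hat m\cdot x)(m\cdot x^{-1})$$

*is not identically zero as a function of $b_k$.*

### Proof of Lemma 2

For almost every $(\alpha,\beta)$, all scores are distinct. Moreover, the score difference between two visits of different subjects occurs for no other ordered pair of visits. The displayed expression equals

$$\sum_{e,e'}(m_e\hat m_{e'}-\hat m_em_{e'})\exp\big(b_k(s_e-s_{e'})\big).$$

If it vanishes identically, then $(m_e,\hat m_e)$ and $(m_{e'},\hat m_{e'})$ are dependent whenever $e,e'$ lie in different blocks. Some two of these pairs are independent, so they lie in one block, and all pairs outside that block are zero.

This block must have three elements, and $m,\hat m$ span its zero-sum vectors. Vanishing of the expression would then make $1,x,x^{-1}$ dependent at three distinct points, which is impossible. ∎

### Lemma 3

*The Jacobian of $\mu$ attains its maximal rank almost everywhere. This rank is $N$ if and only if $\delta(A)\ge0$ for all $A$. In that case, if $k$ is short and belongs to no set of zero excess, then (A.2) has a solution over the field of functions $\mathbb C(\alpha,\beta,x)$ that is nonzero on $E_k$.*

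### Proof of Lemma 3

Let $R$ be the matrix of (3) for $A=\emptyset$. By (A.1), after rescaling rows, the Jacobian has the same column space as $R$ together with the $2K$ columns $x1_{E_l}$ and $x^{-1}1_{E_l}$. The minors of this matrix are analytic in $(\alpha,\beta,b,c)$, which proves the first assertion.

Fix $(\alpha,\beta)$ at which Lemma 2 holds and all the minima $\nu(A)$ are attained. The rows of $R$ outside $E_A$ have rank

$$r_A=2I+2(K-|A|)-\nu(A).$$

The rank of the Jacobian is therefore at most

$$|E_A|+r_A+2(K-|A|)=N+\delta(A).$$

This proves necessity.

Now assume all $\delta(A)\ge0$. Then $R$ has rank $2I+2K-2$. In the quotient $H$ of $\mathbb R^E$ by the column space of $R$, the coordinate vectors of $E_A$ span a space of dimension

$$|E_A|+r_A-\operatorname{rank}R=2|A|+\delta(A).$$

Rado's theorem (1942) states that a finite family of finite sets of vectors has independent representatives if every $r$ of the sets together span dimension at least $r$. It gives two coordinate vectors from each $E_l$, all independent in $H$. For $k$ as in the statement, it allows a third from $E_k$.

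Treat the short biomarkers $l$ one at a time. Choose two linear forms on $H$ that are dual to the two vectors from $E_l$ and vanish on the rest of the current family. Their restrictions to $E_l$ are independent. They have zero sums because $1_{E_l}$ lies in the column space of $R$.

By Lemma 2, we can choose $b_l$ so that replacing these two vectors by $x1_{E_l},x^{-1}1_{E_l}$ preserves independence. Neither $R$ nor the earlier replacements depend on $b_l$.

For biomarkers $l$ that are not short, make the same replacement with any $b_l$. In a dependence in $H$, the coefficients of these new vectors must vanish. Indeed, on a block of $l$ with at least four elements, the columns of $R$ are affine in $s$, while $1,s,e^{b_ls},e^{-b_ls}$ are independent by two applications of Rolle's theorem.

The final family is thus independent. So the rank is $N$, and the third coordinate vector from $E_k$ lies outside the column space. A nonzero minor witnesses this, so it also holds over $\mathbb C(\alpha,\beta,x)$. Some left null vector over that field is therefore nonzero at this coordinate. ∎

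The next lemma is implicit in Ax (1971). Let $\mathcal K$ be the field of germs of meromorphic functions at a point of a complex affine space. Let $\Omega$ be its space of Kähler differentials over $\mathbb C$. In $\Omega$, the map $\mathrm d$ is subject only to $\mathbb C$-linearity and the product rule.

### Lemma 4

*Let $z_1,\dots,z_r$ be holomorphic germs, and put $\eta_j=\mathrm d(e^{z_j})/e^{z_j}-\mathrm dz_j\in\Omega$. Every $\mathcal K$-linear relation among the $\eta_j$ is a $\mathcal K$-combination of vectors $m\in\mathbb Q^r$ for which $m\cdot z$ is constant.*

### Proof of Lemma 4

Each coordinate derivative $\partial$ acts on $\Omega$ by

$$h\,\mathrm dz\mapsto(\partial h)\,\mathrm dz+h\,\mathrm d(\partial z),$$

and this action kills every $\eta_j$. The space of relations is therefore stable under all coordinate derivatives. Differentiating a vector of its reduced echelon basis gives a relation with zero pivot entries. So this basis has constant entries.

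Write a basis vector as $\sum_l\gamma_lm^{(l)}$, with integer vectors $m^{(l)}$ and $\mathbb Q$-independent numbers $\gamma_l\in\mathbb C$. With $v_l=\exp(m^{(l)}\cdot z)$, the relation reads $\sum_l\gamma_l\,\mathrm dv_l/v_l=\mathrm dv$ for some $v\in\mathcal K$.

By Rosenlicht (1976, Proposition 4), such an identity with $\mathbb Q$-independent constants forces every $v_l$ to be algebraic over $\mathbb C$. Hence every $m^{(l)}\cdot z$ is constant. ∎

### Lemma 5

*Let $\rho\mapsto\tilde\rho$ be an analytic diffeomorphism between connected open subsets of $\varrho$, with $\mu(\tilde\rho)=\mu(\rho)$. Suppose $k$ is short and (A.2) has a solution $\omega$ over $\mathbb C(\alpha,\beta,x)$ that is nonzero on $E_k$. Then $\psi_k$ is affine for every $\rho$ in the domain.*

### Proof of Lemma 5

Applying the same affine change of score to both sides extends the map to a diffeomorphism between open sets of unnormalized parameters. Both $\rho$ and $\tilde\rho$ are then systems of $2I+4K$ coordinates. We work in the field $\mathcal K$ of germs at one point and prove $p=q=0$ there.

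Let $\Lambda$ be the space of $m\in\mathbb Q^E$ for which $m\cdot u$ is constant. Expanding $u$ shows that this means $m\cdot1=m\cdot t=0$ on every block. The same space is obtained from $\tilde u$.

Exponentials of polynomials, no two of which differ by a constant, are linearly independent over the rational functions. This classical fact has two consequences.

- **(F1)** The coordinates of $\rho$ are algebraically independent over $\mathbb C(x)$. The $x_e$ are linearly independent over $\mathbb C$.
- **(F2)** If $\tau\in\mathcal K^E$ is orthogonal to $\Lambda$, there is a $\mathbb C$-derivation $\partial_\tau$ of $\mathcal K$ that kills the coordinates of $\tilde\rho$ and satisfies $\partial_\tau\tilde x=\tau\tilde x$.

For (F2), define the derivation on monomials in $\tilde x$ over $\mathbb C(\tilde\rho)$ and extend it to $\mathcal K$, as is always possible in characteristic zero.

By (A.1), every derivation $\partial$ killing $\tilde L,\tilde U$ satisfies, on $E_k$,

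$$\frac{\partial x}{x}=\kappa\,\frac{\partial\tilde x}{\tilde x}-(1+x^{-1})\frac{\partial L}{a}-(1+x)\frac{\partial U}{a}. \tag{A.5}$$

For such a derivation, Lemma 2 gives a third fact.

- **(F3)** If two independent zero-sum vectors in $\mathbb R^{E_k}$ are orthogonal to both $\partial x/x$ and $\kappa\,\partial\tilde x/\tilde x$, then $\partial L=\partial U=0$.

A *triple* is a block $T\subset E_k$ with three elements. Up to scale, it supports a unique nonzero vector $m^T$ orthogonal to $1$ and $t$, and all three entries of $m^T$ are nonzero. Call $T$ *rational* if $m^T$ can be chosen integral, and choose it so in that case.

*Step 1: three triples.* Suppose $k$ has triples $T_1,T_2,T_3$, and let $i$ be the subject of $T_3$. Let $\partial$ be either of the ordinary derivatives $\partial/\partial\tilde\alpha_i$ and $\partial/\partial\tilde\beta_i$.

Then $\partial x/x=\partial u$ is orthogonal to each $m^T$, and $\partial\tilde x$ vanishes on $T_1\cup T_2$. So (F3) gives $\partial L=\partial U=0$. Pairing (A.5) with $m^{T_3}$ shows that $\kappa m^{T_3}$ is orthogonal to $1$ and $t$. Hence $\kappa$ takes a single value on $T_3$, and $p=q=0$.

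From now on, $k$ has at most two triples.

*Step 2: linear relations between $u$ and $\tilde u$.* Let $\hat D$ be the space of $m\in\mathbb Q^E$ such that $m\cdot u-\tilde m\cdot\tilde u$ is constant for some $\tilde m\in\mathbb Q^E$. Let $D$ be its subspace of zero-sum vectors supported on $E_k$. Clearing denominators and exponentiating shows that every $\mathbb C$-derivation satisfies

$$m\cdot\frac{\partial x}{x}=\tilde m\cdot\frac{\partial\tilde x}{\tilde x},\qquad m\in D. \tag{A.6}$$

We claim that $\dim D\ge4$.

For $e\in E_l$, put $\lambda_e=\omega_e/(b_lg_e)$. By the chain rule, $\lambda$ is also a left null vector at $\tilde\rho$. Thus $\tilde\omega_e=\tilde b_l\tilde g_e\lambda_e$ solves (A.2) there.

The identities (A.1) hold in $\Omega$. With $\eta_e=\mathrm dx_e/x_e-\mathrm du_e$, they and (A.2) give

$$\sum_l\sum_{e\in E_l}\frac{\omega_e}{b_l}\,\eta_e=\sum_e\lambda_e\,\mathrm d\mu_e=\sum_l\sum_{e\in E_l}\frac{\tilde\omega_e}{\tilde b_l}\,\tilde\eta_e .$$

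Write $\omega^l=\omega1_{E_l}$. Lemma 4 yields $\sum_l\omega^l/b_l\in\mathcal K\hat D$.

If a rational vector $\chi$ is orthogonal to $\hat D$, then $\sum_l(\chi\cdot\omega^l)/b_l=0$. The numerators belong to $\mathbb C(\alpha,\beta,x)$, so each vanishes by (F1). Therefore $\omega^k\in\mathcal K\hat D$. Since $\omega^k$ has zero sum and is supported on $E_k$, it lies in $\mathcal KD$.

Now $\omega^k\ne0$ and $\omega^k\cdot x=0$, so (F1) gives $\dim D\ge2$. By Lemma 2, the space

$$W=\{m\in\mathcal KD:\ m\cdot x=m\cdot x^{-1}=0\}$$

has dimension $\dim D-2$. It contains $\omega^k$.

Suppose $\dim W=1$. Then $\omega^k$ is proportional to a vector $m$ with entries in $\mathbb C(x)$. Since $m\cdot s=0$, (F1) makes $m$ orthogonal to $1$ and $t$ on every block. So $m$ is a combination of at most two vectors $m^T$. By (F1) and Lemma 2, no nonzero such combination is orthogonal to both $x$ and $x^{-1}$. This contradiction proves the claim.

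*Step 3: a measurement outside the rational triples.* Suppose some vector of $D$ is nonzero at a measurement $e$ lying in no rational triple. The coordinate vector $\tau=1_{\{e\}}$ is orthogonal to $\Lambda$. Put $\partial=\partial_\tau$.

By (A.6), the linear form $m\mapsto m\cdot\partial x/x$ takes rational values on $D$. Its common kernel with $m\mapsto m_e$ has dimension at least two. Hence (F3) gives $\partial L=\partial U=0$. Equations (A.5) and (A.6) now give $m_e\kappa_e=\tilde m_e$, so $\kappa_e\in\mathbb Q$.

Consequently the polynomial

$$a(Y-\tilde L)(\tilde U-Y)-\kappa_e\tilde a(Y-L)(U-Y)$$

has coefficients in $\ker\partial$, and it vanishes at $Y=\mu_e$. But $\partial\mu_e=\tilde g_e\ne0$, so $\mu_e$ is transcendental over $\ker\partial$. The polynomial is therefore zero, and $\{L,U\}=\{\tilde L,\tilde U\}$.

*Step 4: two rational triples.* Since $\dim D\ge4$, the only remaining case is that $D$ is supported on two rational triples $T_1,T_2$. Suppose $(p,q)\ne(0,0)$. Lemma 1(c), applied to $T_1$ at generic real parameters, gives $pq\ne0$. So $L,U,\tilde L,\tilde U$ are four distinct elements of $\mathcal K$.

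Choose a nonzero $\tau_1\in\mathcal K^{T_1}$, extended by zero, with

$$m^{T_1}\cdot\tau_1=m^{T_1}\cdot(\kappa\tau_1)=0 .$$

It is orthogonal to $\Lambda$. Put $\partial=\partial_{\tau_1}$. Since $\prod_ex_e^{m^T_e}=1$ for $T=T_1,T_2$, (F3) applies. Thus $\partial L=\partial U=0$, and $\partial x/x=\kappa\tau_1$ on $E_k$.

Take $m\in D$, scaled so that $m$ and $\tilde m$ are integral, and set

$$X=\prod_{e\in T_1}x_e^{m_e},\qquad \tilde X=\prod_{e\in T_1}\tilde x_e^{\tilde m_e}.$$

By (A.6), $X/\tilde X\in\ker\partial$. We show that $\partial X=0$.

Otherwise $X$ is transcendental over $\ker\partial$. Then there is a valuation $v$ of $\mathcal K$, trivial on $\ker\partial$, with $v(X)=v(\tilde X)>0$. Some $v(x_e)$ on $T_1$ is nonzero, and the relation $m^{T_1}\cdot v(x)=0$ forces at least two to be nonzero. The same holds for $\tilde x$. Since $T_1$ has three elements, some $e$ has both $v(x_e)\ne0$ and $v(\tilde x_e)\ne0$.

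Because $x_e=(\mu_e-L)/(U-\mu_e)$, one of $\mu_e-L$ and $\mu_e-U$ has positive value. Likewise one of $\mu_e-\tilde L$ and $\mu_e-\tilde U$ has positive value. Their difference is a nonzero element of $\ker\partial$ with positive value, which is impossible.

Hence $\kappa\tau_1$ is orthogonal to $D$. The same construction on $T_2$ gives a nonzero $\kappa\tau_2$ orthogonal to $D$. The orthogonal complement of $D$ in $\mathcal K^{T_1\cup T_2}$ has dimension at most two and contains the vector $1$. So $1$ is a combination of $\kappa\tau_1$ and $\kappa\tau_2$. It follows that $\kappa^{-1}$ is proportional to $\tau_j$ on $T_j$, and therefore

$$m^{T_1}\cdot\kappa^{-1}=m^{T_2}\cdot\kappa^{-1}=0 .$$

Exchanging $\rho$ and $\tilde\rho$ in (A.3) gives $\kappa^{-1}=\tilde p\tilde x+\tilde w+\tilde q\tilde x^{-1}$. Lemma 2, in the coordinates $\tilde\rho$, now forces $\tilde p=\tilde q=0$. Thus $\{L,U\}=\{\tilde L,\tilde U\}$, contradicting $(p,q)\ne(0,0)$. ∎
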